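# Sample-Optimal Low-Rank Quantum State Tomography by a Logarithmic-Size Quantum Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning a quantum state of dimension $D$ and rank $r$ to trace-norm error $\varepsilon$ takes $\Theta(Dr/\varepsilon^2)$ copies with arbitrary measurements and $\Theta(Dr^2/\varepsilon^2)$ copies without quantum memory. The former rate requires joint measurements on $\Omega(r^2)$ copies, and existing algorithms that attain it store a number of qubits at least polynomial in $r$. In this paper, we show that $\lceil\log_2(Dr)\rceil$ qubits suffice when $r\le\sqrt D$ and $\varepsilon\le r^{-3/2}$. In the same regime, we determine the sample complexity for every memory dimension $K$. Up to logarithmic factors, it is
$$\frac{Dr}{\varepsilon^2}\max\left\{1,\frac{Dr}{D+K}\right\}.$$
The lower bound covers adaptive learners whose memory stays coherent throughout the experiment.

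## 1 Introduction

Quantum state tomography (QST), the problem of learning a density matrix from independent copies, is the quantum counterpart of learning a discrete distribution. Unlike in the classical problem, the sample complexity depends on the hardware of the learner. For a state of dimension $D$ and rank at most $r$, an unrestricted learner needs $\Theta(Dr/\varepsilon^2)$ copies [1, 2, 3]. A learner that measures each copy on arrival needs $\Theta(Dr^2/\varepsilon^2)$ [4, 5, 6]. Since quantum memory is scarce, one wants to know how much of it buys this factor of $r$.

The question has mostly been studied by limiting the number $t$ of copies measured jointly. Nayak and Zhou [6] recently showed that the sample complexity is then $\Theta(Dr\varepsilon^{-2}\max\{1,r/\sqrt t\})$. The optimal rate thus needs $t=\Omega(r^2)$, and storing that many copies takes $\Omega(r^2\log D)$ qubits. However, a small register can interact with many copies in succession. Chen, Li, and Liu [7, Section 1.2] pointed out that bounded memory is the more general model. They listed both rank-dependent rates and lower bounds in that model as open problems.

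In this paper, we determine the rank-dependent tradeoff between quantum memory and sample size for $r\le\sqrt D$ and $\varepsilon\le r^{-3/2}$. Up to logarithmic factors, it has three phases.

- The first $\log_2D$ qubits of memory do not reduce the sample complexity.
- Each of the next $\log_2r$ qubits halves it.
- Further qubits do not help.

In particular, a memory too small to hold two copies attains the unrestricted rate, with no logarithmic loss.

Our algorithm first locates the support of the state roughly. The expensive unknown is then the block of the density matrix that connects this subspace to its complement. We couple each copy weakly to a memory with one basis vector per entry of that block. The block acts on the memory as a Hamiltonian, while the noise of the coupling is only of order $1/r$.

The main obstacle is in the lower bound. A memory of dimension $K$ has about $K^2$ real parameters, and we must show that only about $K$ of them are useful, however long the experiment runs. We associate with each learner an increasing sequence of operators, and reduce the claim to a loss bound for a low-rank form of online ridge regression.

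Our bounds do not match for all ranks and accuracies. Section 4.1 states what remains open.

### 1.1 Related work

Without a rank constraint, the adaptive single-copy rate was found by Chen et al. [8]. The $t$-copy rate was found in [7] for a restricted range of $t$, and completed in [9, 10]. The work closest to ours is [6]. We use its hard family of states and its single-copy Fisher information bound. The lower bounds in these papers assume that no quantum information passes between blocks of copies.

Hu et al. [11] gave a streaming implementation of sample-optimal tomography. Its memory holds an irreducible representation of the unitary group, which takes about $Dr$ qubits up to logarithmic factors. Lower bounds with persistent memory are known for other tasks, including the estimation of observables [12, 13] and stabilizer testing and learning [14].

Our algorithm builds on several known ideas. Simulating a Hamiltonian by weak interactions with copies of a state is the idea of density matrix exponentiation [15]. Guţă, Janssens, and Kahn [16] estimate a qubit state by transferring collective excitations to a field. Khabiboulline et al. [17] store a rare excitation in logarithmically many qubits for interferometry. Halving the error while cancelling the current estimate is used in unitary tomography [18]. Our first stage is a variant of multiscale adaptive tomography [8, 19], written as recursive preconditioning [20].

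In the lower bound, the trace estimates are of the type introduced by Gill and Massar [21]. The passage from Fisher information to mutual information follows [10, 22].

### 1.2 Notations

We write $[n]$ for $\{1,\dots,n\}$ and $M^{\mathrm H}$ for the conjugate transpose of $M$. The operator, Frobenius, and trace norms are $\|M\|$, $\|M\|_{\mathrm F}$, and $\|M\|_1$. Inequalities between Hermitian matrices refer to the positive semi-definite order. The partial traces over the first and second tensor factors are $\operatorname{tr}_1$ and $\operatorname{tr}_2$. Probability and expectation are $\mathsf P$ and $\mathsf E$. Logarithms are natural unless a base is shown, and hidden constants are universal.

## 2 Preliminaries

### 2.1 Tomography with Bounded Quantum Memory

Let $\rho$ be an unknown density matrix on $\mathbb C^D$. A *learner of memory dimension $K$* has a register $\mathbb C^K$, initially in a known state, and unlimited classical memory.

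In round $t\in[N]$, the learner knows the history $h=(y_1,\dots,y_{t-1})$ and receives one copy of $\rho$. It applies an *instrument* $\{\mathcal I_{o|h}\}_o$ to the register and the copy. This is a finite family of completely positive maps, from operators on $\mathbb C^K\otimes\mathbb C^D$ to operators on $\mathbb C^K$, whose sum preserves the trace. The outcome $o$ is recorded as $y_t$. The final estimate $\hat\rho$ is a function of the transcript $y=(y_1,\dots,y_N)$.

Only what is kept between rounds counts as memory. The case $K=1$ is adaptive single-copy tomography.

We denote by $N^\star(D,r,K,\varepsilon)$ the least $N$ for which some such learner satisfies $\mathsf P(\|\hat\rho-\rho\|_1\le\varepsilon)\ge2/3$ for every $\rho$ of rank at most $r$.

### 2.2 A Single-Copy Estimator

We use the estimator of Guţă et al. [5], preceded by a filter. Appendix A adapts their proof.

**Lemma 2.1.** *Let $\omega$ be an unknown state. Let $T$ be a known matrix with $d$ rows such that $\|T\|\le1$ and $\operatorname{tr}(T\omega T^{\mathrm H})\le w$. For $\alpha,\beta\in(0,1)$, single-copy measurements on*
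$$O\left(\left(d+\log\frac1\beta\right)\left(\frac w{\alpha^2}+\frac1\alpha\right)\right)$$
*copies give a Hermitian $Y$ with $\|Y-T\omega T^{\mathrm H}\|\le\alpha$ with probability at least $1-\beta$.*

### 2.3 Standard Inequalities

A unital completely positive map $\Phi$ satisfies the Kadison–Schwarz inequality $\Phi(X)^{\mathrm H}\Phi(X)\le\Phi(X^{\mathrm H}X)$ [23].

Let $X$ be a real vector of independent $\mathcal N(0,\nu^2)$ entries. We use the following facts [24, 25, 26].

- *Log-Sobolev inequality.* For smooth $g>0$, we have $\mathsf E[g\log g]-\mathsf E[g]\log\mathsf E[g]\le(\nu^2/2)\,\mathsf E[\|\nabla g\|^2/g]$.
- *Concentration.* For $\ell$-Lipschitz $g$ and $u>0$, we have $\mathsf P(g\le\mathsf E[g]-u)\le\exp(-u^2/(2\ell^2\nu^2))$.
- *Anderson's inequality.* Among the translates of a symmetric convex set, the centered one has the largest probability.
- *Operator norm.* If $X$ is arranged as an $n_1\times n_2$ matrix, then $\mathsf E\|X\|\le\nu(\sqrt{n_1}+\sqrt{n_2})$.

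## 3 Low-Rank Quantum State Tomography by a Weakly Coupled Probe

### 3.1 Weak Coupling

For a Hermitian $H$ on $\mathbb C^K\otimes\mathbb C^D$, define $\overline H:=\operatorname{tr}_2[H(I\otimes\rho)]$. Repeated weak interactions with fresh copies make the memory evolve under $\overline H$. We need the error to depend on $\overline{H^2}$, which for our choice of $H$ is much smaller than $\|H\|^2$. The proof of the following is in Appendix B.

**Proposition 3.1.** *Suppose $\overline{H^2}\le vI$, and let the memory start in a unit vector $\phi$. For each of $\ell$ fresh copies, apply $e^{-\mathrm i\tau H/\ell}$ and discard the copy. The final state of the memory is within $4\tau^2v/\ell$, in trace norm, of the pure state $e^{-\mathrm i\tau\overline H}\phi$.*

### 3.2 Probe Tomography

Fix integers $1\le m\le r<D$. We propose the following algorithm, called Probe Tomography. The failure probabilities in the calls to Lemma 2.1 are specified in Appendix C. If a step is undefined because an earlier estimate failed, the algorithm outputs an arbitrary state.

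**Stage 1: a rough estimate.**

- Initialize at $\lambda=1$ and $\Sigma=2I$.
- While $\lambda>1/(mr^2)$, set $T=\sqrt\lambda\,\Sigma^{-1/2}$. Obtain an estimate $Y$ of $T\rho T$ by Lemma 2.1 with $w=r\lambda$ and $\alpha=\lambda/8$. Update
$$\Sigma\leftarrow T^{-1}YT^{-1}+\frac\Sigma8+\frac\lambda2I,\qquad\lambda\leftarrow\frac\lambda2.$$

From now on, work in an eigenbasis $|1\rangle,\dots,|D\rangle$ of $\Sigma$, with eigenvalues $\sigma_1\ge\dots\ge\sigma_D$. Partition $\rho$ after the first $r$ coordinates, and define
$$\rho=\begin{pmatrix}\rho_{11}&\rho_{21}^{\mathrm H}\\ \rho_{21}&\rho_{22}\end{pmatrix},\qquad c_i:=(1+r\sigma_i)^{-1/2},\qquad\Lambda:=\operatorname{diag}(c_1,\dots,c_r).$$

**Stage 2: the off-diagonal block.** Split $[r]$ into $q=\lceil r/m\rceil$ groups of size at most $m$, and process them one after another. For a group $\mathcal S$, the memory has an orthonormal basis consisting of $|0\rangle$ and the vectors $|b,i\rangle$ with $r<b\le D$ and $i\in\mathcal S$. Define
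$$V:=\sum_{b>r}\sum_{i\in\mathcal S}c_i\,|b,i\rangle\langle0|\otimes|i\rangle\langle b|,\qquad H:=V+V^{\mathrm H},\qquad x:=\sum_{b>r}\sum_{i\in\mathcal S}c_i\langle b|\rho|i\rangle\,|b,i\rangle.$$
The unknown vector $x$ lists the columns of $\rho_{21}\Lambda$ indexed by $\mathcal S$. Set $v=2/r$ and $\xi_\star=\varepsilon/(8\sqrt{5rq})$.

- Initialize at $\hat x=0$ and $\xi=\sqrt v$.
- While $\xi>\xi_\star$, do the following.
  1. Set $H'=H-(|\hat x\rangle\langle0|+|0\rangle\langle\hat x|)\otimes I$, $\tau=1/(2\xi)$, and $\ell=\lceil120v/\xi^2\rceil$.
  2. Let $\omega$ be the memory state produced from $|0\rangle$ by the procedure of Proposition 3.1 with $H'$, $\tau$, and $\ell$. Prepare and measure $\omega$ repeatedly. Obtain $\hat\omega$ by Lemma 2.1 with $T=I$, $w=1$, and $\alpha=1/12$.
  3. Update $\hat x\leftarrow\hat x+(\mathrm i/\tau)(I-|0\rangle\langle0|)\,\hat\omega|0\rangle$ and $\xi\leftarrow\xi/2$.

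Assemble the $q$ vectors $\hat x$ into a $(D-r)\times r$ matrix. Multiply it on the right by $\Lambda^{-1}$ to get $\hat\rho_{21}$.

**Stage 3: the diagonal blocks.**

- Estimate $\rho_{11}$ and $\rho_{22}$ by Lemma 2.1, with $T$ the corresponding coordinate projection and $\alpha=\varepsilon/(20r)$. Use $w=1$ and $w=2/(mr)$, respectively.
- In the estimate of $\rho_{22}$, keep only the $r$ eigenvalues of largest magnitude.
- Assemble the blocks into a Hermitian matrix, and output a density matrix closest to it in trace norm.

Appendix C establishes the following guarantee.

**Theorem 3.2.** *Let $\varepsilon\in(0,1]$, and let $\rho$ have rank at most $r$. Probe Tomography has memory dimension at most $mD$ and uses*
$$O\left(\frac{Dr^2}{m\varepsilon^2}+\frac{r^3}{\varepsilon^2}+mDr^3\right)$$
*copies. Its output satisfies $\|\hat\rho-\rho\|_1\le\varepsilon$ with probability at least $2/3$.*

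*Remark 3.3.* Density matrix exponentiation takes $H$ to be the swap operator, for which $\overline{H^2}=I$. Our coupling has $\overline{H^2}\le(2/r)I$. This accounts for the saving of a factor of $r$.

### 3.3 A Lower Bound for Every Memory Size

Fix a learner. The probability $p(y)$ of a transcript is a polynomial in the entries of $\rho$. Let $\rho=\frac1r\sum_{i\le r}|i\rangle\langle i|$ for an arbitrary orthonormal basis $|1\rangle,\dots,|D\rangle$. For $a=(b,i)$ with $i\le r<b$, let $\dot p_a(y)$ be the derivative of this polynomial at $\rho$ in the direction $|i\rangle\langle b|/r$. Define
$$F:=\sum_a\ \sum_{y:\,p(y)>0}\frac{|\dot p_a(y)|^2}{p(y)}.$$
Up to a factor of four, $F$ is the trace of the Fisher information about rotations of the support. We bound it in Appendix D.

**Proposition 3.4.** *Every learner with $N$ rounds and memory dimension $K$ satisfies*
$$F\le\min\left\{ND,\ \frac{N(K+D)}r\big(1+4\lceil\log_2r\rceil\log(eN)\big)^2\right\}.$$

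Appendix E turns this into a bound on the sample complexity.

**Theorem 3.5.** *There is a universal $c>0$ such that, for all $D\ge100$, $1\le r\le D/3$, $K\ge1$, and $0<\varepsilon\le1/400$,*
$$N^\star(D,r,K,\varepsilon)\ge c\,\frac{Dr}{\varepsilon^2}\max\left\{1,\ \frac{Dr}{(D+K)\log^2(2r)\log^2(D/\varepsilon)}\right\}.$$

The two theorems combine as follows.

**Corollary 3.6.** *Let $D\ge100$, $r\le\sqrt D$, and $\varepsilon\le\min\{r^{-3/2},1/400\}$. For every $K\ge1$, set $\bar N:=Dr\varepsilon^{-2}\max\{1,Dr/(D+K)\}$. Then*
$$\Omega\left(\frac{\bar N}{\log^2(2r)\log^2(D/\varepsilon)}\right)\le N^\star(D,r,K,\varepsilon)\le O(\bar N).$$
*For $K\ge Dr$, we have $N^\star(D,r,K,\varepsilon)=\Theta(Dr/\varepsilon^2)$.*

*Proof.* The lower bounds follow from Theorem 3.5. If $K\ge D$, apply Theorem 3.2 with $m=\min\{r,\lfloor K/D\rfloor\}$. Its first term is $O(\bar N)$, and it dominates the others because $mr\le D$ and $\varepsilon^2\le1/(m^2r)$. If $K<D$, use the memoryless $O(Dr^2/\varepsilon^2)$ bound of [5]. ∎

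*Remark 3.7.* By Theorem 3.5, the rate $O(Dr/\varepsilon^2)$ forces $K+D=\Omega(Dr/\log^4(D/\varepsilon))$. Suppose $r$ exceeds a large multiple of $\log^4(D/\varepsilon)$. Then, in the regime of Corollary 3.6, the number of qubits necessary and sufficient for this rate is $\log_2(Dr)$ up to an additive $O(\log\log(D/\varepsilon))$.

### 3.4 Theoretical Comparison with Existing Algorithms

The table assumes $r\le\sqrt D$ and $\varepsilon\le r^{-3/2}$. Both $t\le r^2$ and $m\le r$ are free parameters.

| Algorithm | Qubits kept between rounds | Copies |
|---|---|---|
| Single-copy measurements [4, 5] | $0$ | $O(Dr^2/\varepsilon^2)$ |
| Storing blocks of $t$ copies [6] | $(t-1)\log_2D$ | $O(Dr^2/(\sqrt t\,\varepsilon^2))$ |
| Streaming Schur sampling [11] | $\tilde O(Dr)$ | $\tilde O(Dr/\varepsilon^2)$ |
| Probe Tomography | $\log_2D+\log_2m$ | $O(Dr^2/(m\varepsilon^2))$ |

To save a factor of $m$, the block algorithm stores about $m^2\log_2D$ qubits, whereas ours stores $\log_2(mD)$. This does not contradict the lower bound of [6]. One preparation of $\omega$ in Stage 2 consumes many copies, so it is a joint measurement with a large $t$. The number of jointly measured copies can therefore greatly overstate the memory needed.

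## 4 Discussions

### 4.1 Can the Restrictions on the Rank and Accuracy Be Removed?

For $K=mD$, Theorems 3.2 and 3.5 match up to logarithmic factors whenever $mr\le D$ and $\varepsilon\le1/(m\sqrt r)$. Outside this range, we do not determine the sample complexity in general.

The term $r^3/\varepsilon^2$ is the cost of learning an arbitrary state on a known $r$-dimensional subspace, a separate problem that we do not address. The term $mDr^3$ is the cost of locating the support well enough to keep the noise of the probe small. We do not know whether it is necessary, or whether the logarithmic factors in Theorem 3.5 can be removed.

### 4.2 Connection with Online Ridge Regression

Consider estimating a vector $f$ under the losses $\|B_t^{1/2}(f-\hat f_t)\|^2$, with $C_t=B_1+\dots+B_t$. The ridge estimate $\hat f_t=C_t(C_t+sI)^{-1}f$ has cumulative loss at most $s\|f\|^2$, by a telescoping argument familiar from online regression [27, 28]. Lemma D.1 shows that a comparable bound holds when $\hat f_t$ must lie in the eigenspaces of $C_t$ with eigenvalues above $s$. In our application, the memory size bounds the dimension of these eigenspaces on each history.

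## A Proof of Lemma 2.1

Write $\gamma=T\omega T^{\mathrm H}$, and let $\pi$ be the uniform distribution on the unit sphere of $\mathbb C^d$. Measure each copy with the effects $d\,T^{\mathrm H}uu^{\mathrm H}T\,\pi(\mathrm du)$ and $I-T^{\mathrm H}T$. Record $Z=(d+1)uu^{\mathrm H}-I$ on outcome $u$, and $Z=0$ on the remaining outcome. Since
$$\int(u^{\mathrm H}\gamma u)\,uu^{\mathrm H}\,\pi(\mathrm du)=\frac{\gamma+(\operatorname{tr}\gamma)I}{d(d+1)},$$
we have $\mathsf E[Z]=\gamma$.

Fix a unit vector $z$ and an integer $j\ge2$. By the spectral decomposition of $\gamma$ and Hölder's inequality,
$$d\int(u^{\mathrm H}\gamma u)|z^{\mathrm H}u|^{2j}\,\pi(\mathrm du)\le wd\int|z^{\mathrm H}u|^{2j+2}\,\pi(\mathrm du)=w\frac{(j+1)!\,d!}{(d+j)!}\le w\frac{(j+1)!}{(d+1)^j}.$$
Hence $\mathsf E|z^{\mathrm H}Zz|^j\le w((j+1)!+1)\le2w\,2^jj!$. By Bernstein's inequality [24, Theorem 2.10], the average $Y$ of $n$ records satisfies
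$$\mathsf P\left(|z^{\mathrm H}(Y-\gamma)z|\ge s\right)\le2\exp\left(-\frac{ns^2}{32w+4s}\right).$$
Take $s=\alpha/4$ and a union bound over a $(1/4)$-net of size $9^{2d}$. This gives $\|Y-\gamma\|\le\alpha/2$ with the stated probability and number of copies.

Finally, round $u$ to a finite net so fine that each $Z$ changes by at most $\alpha/2$ in operator norm. The measurement then has finitely many outcomes. ∎

## B Proof of Proposition 3.1

Let $\Omega$ be a purification of $\rho$, and define the isometry $J\phi=\phi\otimes\Omega$. Extend $H$ by the identity on the purifying system. Then $J^{\mathrm H}HJ=\overline H$ and $\|HJ\|^2=\|\overline{H^2}\|\le v$. In particular, $\|\overline H\|^2\le v$.

Let $\eta=\tau/\ell$. For real $z$, write $e^{-\mathrm i\eta z}=1-\mathrm i\eta z+z^2g(z)$, where $|g|\le\eta^2/2$. Define $W:=J^{\mathrm H}e^{-\mathrm i\eta H}J$ and $U:=e^{-\mathrm i\eta\overline H}$. Then
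$$\|W-U\|=\left\|(HJ)^{\mathrm H}g(H)(HJ)-\overline H^{\,2}g(\overline H)\right\|\le\eta^2v.$$
Since $\|W\|\le1$, every unit vector $\phi$ satisfies
$$\|W\phi\phi^{\mathrm H}W^{\mathrm H}-U\phi\phi^{\mathrm H}U^{\mathrm H}\|_1\le2\eta^2v.$$

Let $\mathcal E$ be the channel on the memory given by one interaction. Taking the partial trace in a basis that contains $\Omega$ shows that $\mathcal E(\phi\phi^{\mathrm H})-W\phi\phi^{\mathrm H}W^{\mathrm H}\ge0$. The trace of this difference is $1-\|W\phi\|^2\le2\eta^2v$. Therefore,
$$\|\mathcal E(\phi\phi^{\mathrm H})-U\phi\phi^{\mathrm H}U^{\mathrm H}\|_1\le4\eta^2v.$$
Apply this to $\phi,U\phi,\dots,U^{\ell-1}\phi$. Since $\mathcal E$ contracts the trace norm, the errors sum to at most $4\ell\eta^2v=4\tau^2v/\ell$. ∎

## C Proof of Theorem 3.2

Only Stage 2 uses the memory, and its dimension is at most $m(D-r)+1\le mD$.

In the $j$-th last iteration of Stage 1, take $\beta=2^{-j}/12$. In the $j$-th last iteration for each group in Stage 2, take $\beta=2^{-j}/(12q)$. In Stage 3, take $\beta=1/12$ twice. These numbers sum to at most $1/3$. We show that the hypotheses of each call to Lemma 2.1 hold if the earlier calls succeed, and that the output is accurate if all calls succeed.

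**Stage 1.** We claim that the loop maintains
$$\rho+\lambda I\le\Sigma\le2(\rho+\lambda I).\tag{1}$$
This holds initially. Given (1), we have $\|T\|\le1$ and $T\rho T\le\lambda I$. As $\rho$ has rank at most $r$, we get $\operatorname{tr}(T\rho T)\le r\lambda$. A successful call gives $-\Sigma/8\le T^{-1}YT^{-1}-\rho\le\Sigma/8$. So the updated matrix $\Sigma'$ satisfies
$$\rho+\frac\lambda2I\le\Sigma'\le\rho+\frac\lambda2I+\frac\Sigma4\le2\left(\rho+\frac\lambda2I\right),$$
which proves the claim.

The $j$-th last iteration has $\lambda>2^{j-1}/(mr^2)$ and uses $O((D+j)r/\lambda)$ copies. The total is $O(mDr^3)$.

At the end, $\lambda\le1/(mr^2)$. By (1) and the monotonicity of eigenvalues, $\sigma_b\le2\lambda$ for $b>r$, and $\sum_{i\le r}\sigma_i\le2+2r\lambda\le4$. Since $\rho\le\Sigma$ and $\rho_{22}$ has rank at most $r$, we obtain
$$\operatorname{tr}\rho_{22}\le\frac2{mr},\qquad\Lambda\rho_{11}\Lambda\le\frac Ir,\qquad\|\Lambda^{-1}\|_{\mathrm F}^2\le5r.\tag{2}$$

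**Stage 2.** By the definition of $V$, we have $\overline H=|x\rangle\langle0|+|0\rangle\langle x|$ and $V^2=0$. Thus $H^2=V^{\mathrm H}V+VV^{\mathrm H}$, where
$$V^{\mathrm H}V=\Big(\sum_{i\in\mathcal S}c_i^2\Big)|0\rangle\langle0|\otimes\sum_{b>r}|b\rangle\langle b|,\qquad VV^{\mathrm H}=\sum_{b>r}\sum_{i,j\in\mathcal S}c_ic_j\,|b,i\rangle\langle b,j|\otimes|i\rangle\langle j|.$$
So $\overline{H^2}$ is block diagonal. Its entry at $|0\rangle$ is at most $m\operatorname{tr}\rho_{22}$. For each $b$, its block is the transpose of a principal submatrix of $\Lambda\rho_{11}\Lambda$. By (2),
$$\overline{H^2}\le\frac2rI=vI.$$
In particular, $\|x\|=\|\overline H\|\le\sqrt v$.

We claim that the loop maintains $\langle0|\hat x\rangle=0$ and $\|x-\hat x\|\le\xi$. Both hold initially, and the update clearly preserves the first. Suppose both hold before an iteration. Then $\|\hat x\|\le2\sqrt v$, so
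$$\overline{(H')^2}\le2\overline{H^2}+2\|\hat x\|^2I\le10vI.$$
Let $\Delta=x-\hat x$ and $\vartheta=\tau\|\Delta\|\le1/2$. The ideal state of the memory is
$$\psi:=e^{-\mathrm i\tau\overline{H'}}|0\rangle=\cos\vartheta\,|0\rangle-\mathrm i\sin\vartheta\,\frac\Delta{\|\Delta\|},$$
where the last term is zero if $\Delta=0$. Proposition 3.1 gives $\|\omega-\psi\psi^{\mathrm H}\|_1\le40\tau^2v/\ell\le1/12$. Hence $\|\hat\omega-\psi\psi^{\mathrm H}\|\le1/6$. Moreover,
$$\mathrm i(I-|0\rangle\langle0|)\psi\psi^{\mathrm H}|0\rangle=\sin\vartheta\cos\vartheta\,\frac\Delta{\|\Delta\|},\qquad|\sin\vartheta\cos\vartheta-\vartheta|\le\frac23\vartheta^3\le\frac1{12}.$$
Therefore, the increment of $\hat x$ is within $(1/6+1/12)/\tau=\xi/2$ of $\Delta$. This proves the claim.

The $j$-th last iteration has $\xi>2^{j-1}\xi_\star$. It prepares $\omega$ a total of $O(mD+\log q+j)$ times, each time from $O(v/\xi^2)$ copies. Summing over the iterations and the groups, and using $q\le2r/m$, we get
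$$O\left(\frac{q\,mD\,v}{\xi_\star^2}\right)=O\left(\frac{q^2mD}{\varepsilon^2}\right)=O\left(\frac{Dr^2}{m\varepsilon^2}\right)$$
copies. By (2), the error is
$$\|\hat\rho_{21}-\rho_{21}\|_1\le\|(\hat\rho_{21}-\rho_{21})\Lambda\|_{\mathrm F}\,\|\Lambda^{-1}\|_{\mathrm F}\le\sqrt q\,\xi_\star\sqrt{5r}=\frac\varepsilon8.$$

**Stage 3.** The estimate of $\rho_{11}$ uses $O(r^3/\varepsilon^2)$ copies and has trace-norm error at most $r\alpha$.

The call for $\rho_{22}$ is valid by (2) and uses $O(Dr/\varepsilon^2)$ copies. After truncation, its error has operator norm at most $2\alpha$ and rank at most $2r$. Its trace norm is thus at most $4r\alpha$.

The assembled matrix is within $5r\alpha+2(\varepsilon/8)=\varepsilon/2$ of $\rho$ in trace norm. The closest density matrix is therefore within $\varepsilon$ of $\rho$. ∎

## D Proof of Proposition 3.4

Let $L:=\log(eN)$. We need two lemmas. The first concerns arbitrary increasing sequences of operators.

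**Lemma D.1.** *Let $B_t$ and $C_t$ be operators on a finite-dimensional Hilbert space, with $C_0=0$ and $0\le B_t\le C_t-C_{t-1}$ for $t\in[N]$. For every $\theta>0$, there is a function $\varphi$ vanishing on $[0,\theta]$ such that, for all $f$,*
$$\sum_{t=1}^N\left\|B_t^{1/2}\big(f-\varphi(C_t)f\big)\right\|^2\le16L^2\theta\,\|f\|^2.$$

*Proof.* For positive definite $P$ and $Q$,
$$P^{-1}-Q^{-1}-Q^{-1}(Q-P)Q^{-1}=(P^{-1}-Q^{-1})P(P^{-1}-Q^{-1})\ge0.$$
Take $P=C_{t-1}+sI$ and $Q=C_t+sI$ with $s>0$, and sum over $t$. We obtain
$$\sum_{t=1}^N\left\|B_t^{1/2}\,s(C_t+sI)^{-1}f\right\|^2\le s\|f\|^2.\tag{3}$$

Define $\chi(\lambda):=\big(1-e^{-L\sqrt{\theta/\lambda}}\big)^2$ for $\lambda>0$, and $\chi(0):=1$. Recall the classical integral
$$\frac2\pi\int_0^\infty\frac{\sin(ku)}u\cdot\frac{z^2}{u^2+z^2}\,\mathrm du=1-e^{-kz},\qquad k,z>0.$$
Use it with $k=1,2$ and $z=L\sqrt{\theta/\lambda}$. With $s(u):=L^2\theta/u^2$, this gives
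$$\chi(\lambda)=\frac2\pi\int_0^\infty\frac{2\sin u-\sin2u}u\cdot\frac{s(u)}{\lambda+s(u)}\,\mathrm du,\qquad\lambda>0.$$
Since $B_t\le C_t$, the operator $B_t^{1/2}$ vanishes on the kernel of $C_t$. So this representation applies to $B_t^{1/2}\chi(C_t)$. By Minkowski's inequality, (3), and the bound $|2\sin u-\sin2u|\le\min\{u^3,3\}$,
$$\left(\sum_t\|B_t^{1/2}\chi(C_t)f\|^2\right)^{1/2}\le\frac2\pi L\sqrt\theta\,\|f\|\int_0^\infty\frac{\min\{u^3,3\}}{u^2}\,\mathrm du\le3L\sqrt\theta\,\|f\|.\tag{4}$$

Set $\varphi:=(1-\chi)\mathbf 1_{(\theta,\infty)}$ and $\zeta:=(1-\chi)\mathbf 1_{[0,\theta]}$, so that $1-\varphi=\chi+\zeta$. We have $0\le\zeta\le2e^{-L}\le1/N$. Using $B_t\le C_t$ again,
$$\sum_t\|B_t^{1/2}\zeta(C_t)f\|^2\le\sum_t\|C_t^{1/2}\zeta(C_t)f\|^2\le\theta\|f\|^2.\tag{5}$$
The lemma follows from (4), (5), the triangle inequality, and $L\ge1$. ∎

We now construct such operators from the learner. All probabilities refer to the state $\rho$ fixed in Section 3.3. Let $\mathcal H=L^2(p)$ be the space of complex functions on transcripts of positive probability. We extend these functions by zero to the other transcripts.

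For a history $h$ and a transcript $y$ that extends it, define positive semi-definite effects backwards in time:
$$E_{y|y}:=I,\qquad\tilde E_{y|h}:=\mathcal I_{o|h}^*(E_{y|ho}),\qquad E_{y|h}:=\operatorname{tr}_2[\tilde E_{y|h}(I\otimes\rho)].$$
Here $o$ is the outcome following $h$ in $y$, and the star denotes the adjoint map. The effects $E_{y|h}$ act on the memory, and the effects $\tilde E_{y|h}$ act on the memory and the next copy. Each family sums to the identity over the transcripts extending $h$. For $f\in\mathcal H$, let
$$X_h(f):=\sum_yf(y)E_{y|h},\qquad\tilde X_h(f):=\sum_yf(y)\tilde E_{y|h}.$$

If $p(h)>0$, let $\mu_h$ be the state of the memory given $h$. Define the linear maps
$$R_hf:=X_h(f)\,\mu_h^{1/2},\qquad(S_hf)_{(b,i)}:=\frac1{\sqrt r}\operatorname{tr}\left[\tilde X_h(f)\,(\mu_h\otimes|i\rangle\langle b|)\right],\quad i\le r<b.$$
Writing $|h|$ for the length of $h$, define positive semi-definite operators on $\mathcal H$ by
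$$\langle f,A_tf\rangle:=\sum_{|h|=t}p(h)\|R_hf\|_{\mathrm F}^2,\qquad\langle f,B_tf\rangle:=\sum_{|h|=t-1}p(h)\|S_hf\|^2.$$
Both $A_{t-1}$ and $B_t$ are block diagonal. There is one block for each history of length $t-1$, consisting of the functions supported on its extensions.

**Lemma D.2.** *We have $A_N=I$, and $A_{t-1}+B_t\le A_t$ for $t\in[N]$. Each block of $A_{t-1}+B_t$ has trace at most $K+D$.*

*Proof.* The identity $A_N=I$ follows from $X_y(f)=f(y)I$.

Fix $h$ of length $t-1$ with $p(h)>0$, and let $Z:=\tilde X_h(f)(\mu_h\otimes\rho)^{1/2}$. The map $(M_o)_o\mapsto\sum_o\mathcal I_{o|h}^*(M_o)$ is unital and completely positive, and it sends $(X_{ho}(f))_o$ to $\tilde X_h(f)$. By the Kadison–Schwarz inequality,
$$\|Z\|_{\mathrm F}^2\le\sum_o\operatorname{tr}\left[\mathcal I_{o|h}(\mu_h\otimes\rho)\,X_{ho}(f)^{\mathrm H}X_{ho}(f)\right]=\sum_op(o|h)\|R_{ho}f\|_{\mathrm F}^2.$$
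Outcomes of probability zero contribute nothing to these sums.

Now use the Hilbert–Schmidt inner product. The projection of $Z$ onto the subspace $\{M\otimes\rho^{1/2}:M\in\mathbb C^{K\times K}\}$ is $R_hf\otimes\rho^{1/2}$. The matrices $\mu_h^{1/2}\otimes|b\rangle\langle i|$, with $i\le r<b$, are orthonormal and orthogonal to that subspace. The coefficients of $Z$ along them are the entries of $S_hf$. Bessel's inequality gives
$$\|R_hf\|_{\mathrm F}^2+\|S_hf\|^2\le\|Z\|_{\mathrm F}^2.$$
Averaging over $h$ proves $A_{t-1}+B_t\le A_t$.

We compute the traces in the basis of normalized indicators of transcripts. The block of $A_{t-1}$ at $h$ has trace
$$\sum_{y:\,p(y|h)>0}\frac{\operatorname{tr}(\mu_hE_{y|h}^2)}{\operatorname{tr}(\mu_hE_{y|h})}\le\sum_y\|E_{y|h}\|\le\sum_y\operatorname{tr}E_{y|h}=K.$$
For $B_t$, let $e_y:=\operatorname{tr}_1[\tilde E_{y|h}(\mu_h\otimes I)]$. These matrices are positive semi-definite and sum to the identity on $\mathbb C^D$. Also, $p(y|h)=\frac1r\sum_{i\le r}\langle i|e_y|i\rangle$. Since $|\langle b|e_y|i\rangle|^2\le\langle b|e_y|b\rangle\langle i|e_y|i\rangle$, the block of $B_t$ at $h$ has trace
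$$\sum_{y:\,p(y|h)>0}\frac{\sum_{i\le r<b}|\langle b|e_y|i\rangle|^2}{r\,p(y|h)}\le\sum_y\sum_{b>r}\langle b|e_y|b\rangle\le D.$$
This completes the proof. ∎

*Proof of Proposition 3.4.* For $p(y)>0$, let $f_a(y)$ be the complex conjugate of $\dot p_a(y)/p(y)$. Then $\sum_a\|f_a\|^2=F$. Let $G_t$ be the random square matrix whose $a$-th column is $S_hf_a$, where $h=(y_1,\dots,y_{t-1})$. It has $(D-r)r$ rows and columns.

By the product rule, $\dot p_a$ is a sum of $N$ terms, the $t$-th of which replaces copy $t$ by $|i\rangle\langle b|/r$. Histories of probability zero contribute nothing, because their unnormalized memory state is zero. Therefore,
$$F=\sum_a\sum_yf_a(y)\dot p_a(y)=\frac1{\sqrt r}\sum_{t=1}^N\mathsf E[\operatorname{tr}G_t]\le\sqrt{\frac Nr}\left(\sum_{t=1}^N\mathsf E\|G_t\|_1^2\right)^{1/2}.\tag{6}$$
Lemma D.2 gives $\sum_tB_t\le I$, so
$$\sum_t\mathsf E\|G_t\|_{\mathrm F}^2=\sum_a\sum_t\langle f_a,B_tf_a\rangle\le F.\tag{7}$$
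As $\|G_t\|_1^2\le Dr\|G_t\|_{\mathrm F}^2$, inequalities (6) and (7) imply $F\le ND$.

For the second bound, let $\kappa:=K+D$. Let $d_n(G)$ denote the Frobenius distance from $G$ to the matrices of rank at most $n$. Set $C_0=0$ and $C_t=A_{t-1}+B_t$. By Lemma D.2, we have $C_{t-1}\le A_{t-1}$, and hence $B_t\le C_t-C_{t-1}$.

Apply Lemma D.1 with $\theta=\kappa/n$. Each block of $C_t$ has trace at most $\kappa$, so it has at most $n$ eigenvalues above $\theta$. Since $S_h$ depends only on the block at $h$, the matrix with columns $S_h\varphi(C_t)f_a$ has rank at most $n$. Consequently,
$$\sum_t\mathsf E\left[d_n(G_t)^2\right]\le\sum_a\sum_t\left\|B_t^{1/2}\big(f_a-\varphi(C_t)f_a\big)\right\|^2\le16L^2\frac\kappa nF.\tag{8}$$

The singular values of $G$ with indices in $(n,2n]$ sum to at most $\sqrt n\,d_n(G)$. Let $j_\star=\lceil\log_2r\rceil$, so that $2^{j_\star}\kappa\ge(D-r)r$. Then
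$$\|G_t\|_1\le\sqrt\kappa\,\|G_t\|_{\mathrm F}+\sum_{j=0}^{j_\star-1}\sqrt{2^j\kappa}\;d_{2^j\kappa}(G_t).$$
By Minkowski's inequality, (7), and (8),
$$\left(\sum_t\mathsf E\|G_t\|_1^2\right)^{1/2}\le(1+4Lj_\star)\sqrt{\kappa F}.$$
Substituting this into (6) gives $F\le N\kappa(1+4Lj_\star)^2/r$. ∎

## E Proof of Theorem 3.5

For $X\in\mathbb C^{(D-r)\times r}$, define
$$\Gamma_X:=\begin{pmatrix}I\\X\end{pmatrix},\qquad\Gamma_X^+:=(\Gamma_X^{\mathrm H}\Gamma_X)^{-1}\Gamma_X^{\mathrm H},\qquad\Pi_X:=\Gamma_X\Gamma_X^+,\qquad\rho_X:=\frac{\Pi_X}r.$$
Then $\Pi_X$ is an orthogonal projection of rank $r$. Draw the real and imaginary parts of the entries of $X$ independently from $\mathcal N(0,\nu^2)$, where $\nu=16\varepsilon/\sqrt D$.

Run a successful $N$-round learner on $\rho_X$. Let $Y$ be its transcript, and let $p_X$ be the law of $Y$ given $X$. Let $\bar F$ denote the upper bound in Proposition 3.4. We bound the mutual information $I(X;Y)$ from both sides.

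**Upper bound.** The derivative of $\rho_X$ in a direction $M$ is $(\Delta+\Delta^{\mathrm H})/r$, where
$$\Delta=(I-\Pi_X)\begin{pmatrix}0\\M\end{pmatrix}\Gamma_X^+.$$
We have $\Delta=(I-\Pi_X)\Delta\Pi_X$. Also, $\|\Delta\|_{\mathrm F}\le\|M\|_{\mathrm F}$, because $\|\Gamma_X^+\|\le1$.

In an eigenbasis of $\rho_X$, the corresponding derivative of $p_X(y)$ is $2\operatorname{Re}\sum_{i\le r<b}\langle i|\Delta^{\mathrm H}|b\rangle\,\dot p_{(b,i)}(y)$. Thus
$$\|\nabla_Xp_X(y)\|^2\le4\sum_a|\dot p_a(y)|^2.$$
The gradient vanishes wherever $p_X(y)=0$, since such a point is a minimum. Apply the log-Sobolev inequality to $p_X(y)+\delta$, sum over $y$, and let $\delta\downarrow0$. By Proposition 3.4,
$$I(X;Y)\le2\nu^2\bar F=\frac{512\,\varepsilon^2\bar F}D.\tag{9}$$

**Lower bound.** Let $\mathcal A$ be the event that $\|X\|\le1$ and $\|\hat\rho(Y)-\rho_X\|_1\le\varepsilon$. We have $\mathsf E\|X\|\le4\nu\sqrt D=64\varepsilon\le1/6$. By Markov's inequality, $\mathsf P(\mathcal A)\ge2/3-1/6=1/2$.

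Fix a transcript $y$, and suppose that both $(X,y)$ and $(X',y)$ belong to $\mathcal A$. The identity
$$X-X'=\begin{pmatrix}-X'&I\end{pmatrix}(\Pi_X-\Pi_{X'})\,\Gamma_X$$
gives $\|X-X'\|_1\le2\|\Pi_X-\Pi_{X'}\|_1\le4r\varepsilon$. By Anderson's inequality, the probability of $\mathcal A$ under the product of the marginals of $X$ and $Y$ is at most $\mathsf P(\|X\|_1\le4r\varepsilon)$.

The trace norm of $X$ is at least the sum of the diagonal entries of the triangular factor in its QR decomposition. The $i$-th entry is $\nu$ times a chi variable with $2(D-r-i+1)\ge2D/3$ degrees of freedom. Hence $\mathsf E\|X\|_1\ge\nu r\sqrt D/2=8r\varepsilon$. The trace norm is $\sqrt r$-Lipschitz with respect to the Frobenius norm, so
$$\mathsf P(\|X\|_1\le4r\varepsilon)\le\exp\left(-\frac{(4r\varepsilon)^2}{2r\nu^2}\right)=e^{-Dr/32}.$$
Apply the data processing inequality to the indicator of $\mathcal A$. Since $Dr\ge100$,
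$$I(X;Y)\ge\frac12\cdot\frac{Dr}{32}-\log2\ge\frac{Dr}{128}.\tag{10}$$

**Conclusion.** By (9) and (10), we have $\bar F\ge2^{-16}D^2r/\varepsilon^2$. The two terms in Proposition 3.4 then yield
$$N\ge2^{-16}\frac{Dr}{\varepsilon^2}\qquad\text{and}\qquad N\big(1+4\lceil\log_2r\rceil\log(eN)\big)^2\ge2^{-16}\frac{D^2r^2}{(D+K)\varepsilon^2}.$$
If $N\ge Dr^2/\varepsilon^2$, the theorem is immediate. Otherwise, $\log(eN)=O(\log(D/\varepsilon))$, and the theorem follows from these two inequalities. ∎
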